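\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=2.6cm]{geometry}
\usepackage{dsfont}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\indic}{\mathds{1}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bN}{\mathbf N}
\newcommand{\bT}{\mathbf T}
\newcommand{\bp}{\mathbf p}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bbf}{\mathbf f}
\newcommand{\bTheta}{\boldsymbol\Theta}
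\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Vect}{Vect}
\DeclareMathOperator{\crit}{crit}
\numberwithin{equation}{section}

\title{Oracle extrapolation of sparse extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse regular variation describes tail dependence through the probabilities of the extremal directions. To estimate them one has to choose a threshold and to deal with the bias it creates. We show that for sparse extremes in high dimension both can be learned from the data, without any model for the bias. For every regularly varying distribution, the error of our estimator is at most that of the best combination of thresholds and the best pruning of directions, chosen by an oracle, plus the error of a low-dimensional extrapolation problem. The bound is non-asymptotic, its leading constant is one, and both terms are necessary. The same estimator attains the exact minimax risk under every bound on the bias which decays at least like a power. When the bias has a higher-order expansion with unknown rate functions, the cost of its leading terms no longer grows with the dimension. The estimator can then beat every threshold by a power of the sample size, and even reach the parametric rate.
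\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about a large vector of risks is which groups of coordinates take extreme values together, and how often. Several answers have been proposed within multivariate Extreme Value Theory (EVT), see \cite{goix} and \cite{simpson}. The one of \cite{mw21} relies on the Euclidean projection $\pi$ onto the simplex. Let $\bX\in\R^d_+$ be regularly varying with tail index $\alpha$ and spectral vector $\bTheta$, and let $C_\beta$ be the set of points of the simplex whose support is $\beta\subset\{1,\ldots,d\}$. Their Proposition 2 states that
\begin{equation}\label{eq:limit}
p_\beta(t):=\P\big(\pi(\bX/t)\in C_\beta\mid|\bX|>t\big)\to p_\beta:=\P(\bZ\in C_\beta)\,,\quad t\to\infty\,,
\end{equation}
where $\bZ=\pi(Y\bTheta)$ and $Y$ is a Pareto($\alpha$) variable independent of $\bTheta$. They estimate the vector $\bp=(p_\beta)$ by the empirical frequencies at a threshold $t$, and they set the small frequencies to zero in order to remove the directions which are only due to bias. The choice of $t$ and the treatment of the bias are left open in their conclusion.

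Information criteria for both choices were then proposed by \cite{mw24} and by \cite{bf25,bf26}. The consistency results for these criteria concern the number of directions along a given sequence of thresholds, and do not assess the selected threshold. The difficulty is common to all of EVT, see the review of \cite{belzile}. If the bias is regularly varying, then one can estimate its index and use it to select the threshold (\cite{dk}) or to correct the estimator (\cite{fougeres}). Without such a model the guarantees come from the method of \cite{lepski}, see \cite{ck}, \cite{bt} and \cite{lederer}, and \cite{bladt} for a multivariate rule. These results compare the estimator with a single threshold and lose a factor in doing so. For the tail index, \cite{ck} prove that an unbounded factor has to be lost. Minimax rates for the spectral measure of factor models are studied by \cite{zhang}.

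In this paper we show that the problem changes in nature when the extremes are sparse and the dimension is large. The mass of $\bp$ is then spread over a large number $s$ of directions. The noise of an estimator based on $k$ exceedances has norm about $k^{-1/2}$, but its component along any fixed vector is only about $(sk)^{-1/2}$. Hence the observations above a very high threshold, although far too few to estimate $\bp$, are enough to fit a few coefficients. We use the bulk of the sample to build low-dimensional spaces which contain all the usual estimators, and we extrapolate only within these spaces.

Our main result, Theorem \ref{theo:oracle}, is an oracle inequality with leading constant one which requires nothing beyond regular variation. We prove that its benchmark is the right one: given the shape of a small bias, no estimator does better in the worst case than a linear combination of thresholds, even if this shape is revealed (Theorem \ref{theo:linear}). We then deduce that a single estimator, with no parameter to tune, attains the exact minimax risk over a whole family of classes (Theorem \ref{theo:exact}), and that it removes any finite number of bias terms at a cost which is free of the dimension (Theorem \ref{theo:rate}). The latter gain is polynomial, and no estimator can achieve it in bounded dimension.

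Several ingredients are classical. Fitting a linear combination of estimators on held-out data is linear aggregation (\cite{rt}), and selecting an estimator through linear functionals is an idea of \cite{goldenshluger}. Our pilot threshold follows \cite{gl}. The comparison with all functions of the counts is borrowed from \cite{os}. \cite{blanchard} show that oracle combinations of several sample means can be mimicked in high dimension. The works on aggregation have a sample from the target distribution at their disposal, which is precisely what EVT lacks. Finally, Theorem \ref{theo:exact} is an analogue of the theorem of \cite{pinsker}, and weighted averages over thresholds go back to \cite{cdm}; see \cite{drees} for minimax bounds in the univariate case.

\paragraph{Outline} Section \ref{sec:oracle} relates sparsity to the number of directions, defines the estimator and states the oracle inequality. Section \ref{sec:optimality} contains the lower bounds and the two minimax theorems. All proofs are given in Appendix \ref{sec:proofs}.

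\paragraph{Notation} Vectors are written in bold. We write $|\cdot|$ for the $\ell^1$-norm and for cardinality, $\|\cdot\|$ for the Euclidean norm, and $|\bx|_0$ for the number of non-zero coordinates of $\bx$. The canonical basis of $\R^d$ is $(\be_j)$. A direction is a non-empty subset of $\{1,\ldots,d\}$, and $\mathbb H$ is the Euclidean space of vectors indexed by directions, with canonical basis $(\bdelta_\beta)$. The orthogonal projection onto a subspace $V$ is $P_V$. We set $\bar F(t)=\P(|\bX|>t)$ and $\ell=\log n$. Integrals of functions of $u$ are taken over $(0,1]$ unless stated otherwise. The positive constants $c$ and $C$ may change from line to line and never depend on $n$, $d$ or $s$.

\section{Oracle extrapolation}\label{sec:oracle}

\subsection{From sparsity to the number of directions}

Given an iid sample $(\bX_i)$ and $t>0$, we define the counts and the frequencies
\[
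N_\beta(t)=\sum_i\indic\{\pi(\bX_i/t)\in C_\beta,\,|\bX_i|>t\}\,,\qquad\bT(t)=\bN(t)/|\bN(t)|\,,
\]
with $\bT(t)=\mathbf 0$ if there is no exceedance. The direction assigned to an observation depends on $t$. Two characteristics of $\bX$ enter our bounds, and neither has to be known:
\[
b(t)=\sup_{t'\geq t}\|\bp(t')-\bp\|\qquad\text{and}\qquad s=1/\max_\beta p_\beta\,.
\]
By \eqref{eq:limit} the bias $b(t)$ decreases to $0$. We call $s$ the \emph{effective number of directions}. It is large as soon as each extreme event involves few coordinates and the marginals have the same tails.

\begin{prop}\label{prop:sparse}
If $|\bTheta|_0\leq m$ a.s. and $\P(X_i>t)\sim\P(X_j>t)$ for all $i,j$, then $s\geq d/m^{1+|\alpha-1|}$.
\end{prop}

\subsection{The estimator}

We fix thresholds $t_1>\ldots>t_J>0$ and a number $x>0$. The basic step selects a threshold for the sole purpose of estimating some projections of $\bp$.

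\begin{defin}[Pilot]\label{def:pilot}
Let $\cU$ be a finite non-empty family of subspaces of $\mathbb H$ and set $\|\bv\|_\cU=\max_{U\in\cU}\|P_U\bv\|$. Given a sample, discard the indices $j$ such that $|\bN(t_j)|=0$ and define for the other ones
\[
\hat\sigma_j^2=\max_{U\in\cU}\sum_\beta T_\beta(t_j)\|P_U\bdelta_\beta\|^2\,,\qquad
r_j=\hat\sigma_j\sqrt{\frac{2x}{|\bN(t_j)|}}+\frac{4x}{|\bN(t_j)|}\,,
\]
\[
\crit(j)=2r_j+\max_{i\leq j}\big(\|\bT(t_j)-\bT(t_i)\|_\cU-r_i-r_j\big)_+\,.
\]
The \emph{pilot for $\cU$} is $\bT(t_{\hat\jmath})$, where $\hat\jmath$ minimizes $\crit$. It is $\mathbf 0$ if all indices are discarded.
\end{defin}

\begin{algorithm}[H]
\SetAlgoLined
\KwData{Three independent samples: a main one of size $n_1$, and two validation samples of size $n_0$}
\KwResult{An estimator $\hat\bp$ of $\bp$}
From the main sample, build a non-empty family $\cV$ of at most $M$ subspaces of $\mathbb H$\;
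For each $V\in\cV$, compute the pilot for $\{V\}$ on the first validation sample, and let $\hat\bp_V$ be its projection onto $V$\;
On the second validation sample, compute the pilot $\tilde\bp$ for the family of the spaces $\Vect(\hat\bp_V-\hat\bp_{V'})$, $V,V'\in\cV$\;
Return the vector $\hat\bp_V$ which is closest to $\tilde\bp$.
\caption{Extrapolation of the extremal directions.}
\label{algo}
\end{algorithm}

\medskip
The following choices leave nothing to tune. They assume that $|\bX|$ has a continuous distribution.

\begin{defin}[Standard version]\label{def:standard}
Split $n$ observations into three samples of size $n_0=\lceil n/\ell\rceil$ and a main sample of size $n_1=n-3n_0$. Two of the small samples are used for validation. In the third one, let $t_j$ be the $i_j$-th largest norm, where $i_j=\lceil\ell^5(1+1/\ell)^j\rceil$, for all $j\geq1$ such that $i_j\leq n_0$. Take $x=5\ell$ and let $\cV$ consist of the following spaces, computed on the main sample:
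\begin{align*}
V_{j,c}&=\Vect\Big(\big(T_\beta(t_i)\indic\{N_\beta(t_j)\geq c\}\big)_\beta,\ i\leq J\Big)\,,&&j\leq J,\ c=0,\ldots,n_1\,,\\
W_j&=\big\{\bv\in\mathbb H: v_\beta=v_{\beta'}\text{ whenever }N_\beta(t_j)=N_{\beta'}(t_j)\big\}\,,&&j\leq J\,.
\end{align*}
\end{defin}

The space $V_0:=V_{1,0}$ contains every $\bT(t_j)$ and all their linear combinations, hence every linear bias correction on the grid, of any order. The spaces $V_{j,c}$ also contain the pruned estimators, renormalized or not. Up to ties, these are the possible outputs at the threshold $t_j$ of the procedures of \cite{mw21,mw24} and \cite{bf25}. All these spaces have dimension at most $J\leq2\ell^2$. The space $W_j$ contains the output of every rule, linear or not, which uses the counts at $t_j$ and is equivariant under a relabelling of the directions. Its dimension is at most $1+(2|\bN(t_j)|)^{1/2}$, since $k$ distinct positive counts add up to at least $k^2/2$. The standard version runs in polynomial time, because at most $nJ$ directions are observed and all the other ones play the same role.

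\subsection{Main result}

For $D\geq1$ we set
\begin{equation}\label{eq:Delta}
\Delta(D)=\min_{j\leq J}\bigg\{b(t_j)+\sqrt{\frac{Dx}{sk_j}}+\frac{\sqrt D\,x}{k_j}\bigg\}\,,\qquad k_j=n_0\bar F(t_j)\,.
\end{equation}

\begin{theo}[Oracle inequality]\label{theo:oracle}
For every $d$ and every regularly varying $\bX\in\R^d_+$, with probability at least $1-10JM^2e^{-x}$ the output of Algorithm \ref{algo} satisfies
\begin{equation}\label{eq:oracle}
\|\hat\bp-\bp\|\leq\min_{V\in\cV}\Big\{\dist(\bp,V)+156\,\Delta(1\vee\dim V)\Big\}\,.
\end{equation}
\end{theo}

For the standard version this holds conditionally on the thresholds. The term $\dist(\bp,V)$ is the error, on the sample at hand, of an oracle which knows $\bp$ and picks the best element of $V$. It is the only term through which the full variance of the frequencies is paid. The bias $b$ appears only in $\Delta$, where it is balanced against a much smaller variance.

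\begin{rem}[On the size of the remainder]
Suppose that the best single threshold has about $k$ exceedances and an error of order $k^{-1/2}$. Evaluate \eqref{eq:Delta} at a higher threshold $t$ with about $\lambda k$ exceedances. In the standard version this gives
\[
\Delta(J)\leq b(t)+\frac C{\sqrt k}\Big(\frac{\ell^2}{\sqrt{\lambda s}}+\frac{\ell^3}{\lambda\sqrt k}\Big)\,.
\]
If $s/\ell^4$ and $k/\ell^6$ tend to infinity, then the last term is $o(k^{-1/2})$ for some $\lambda\to0$. The only price for not knowing the best threshold is then the bias at a much higher one.
\end{rem}

\begin{rem}[Other summaries of tail dependence]\label{rem:general}
Let $\phi$ be a measurable map from $\R^d_+$ to the unit ball of a separable Hilbert space, such that $\bp(t)=\E[\phi(\bX/t)\mid|\bX|>t]$ converges to some $\bp$. Let $\bT(t)$ be the mean of $\phi(\bX_i/t)$ over the exceedances, and define $\hat\sigma_j^2$ with the mean of $\|P_U\phi(\bX_i/t_j)\|^2$. Then Theorem \ref{theo:oracle} holds for any $s$ such that $\E[\langle\bu,\phi(\bX/t_j)\rangle^2\mid|\bX|>t_j]\leq\|\bu\|^2/s$ for all $\bu$ and $j$. The proof is unchanged, except that the variance in \eqref{eq:variance} is directly bounded by $D/s$. This covers kernel embeddings of the spectral measure, and matrices of pairwise tail dependence such as the one of \cite{cooley}.
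\end{rem}

\section{Optimality}\label{sec:optimality}

From now on $\hat\bp$ is the standard version. For $s\geq1$ we denote by $\mathcal R(s)$ the class of regularly varying distributions on $\R^d_+$ such that $|\bX|$ has a continuous distribution and $\max_\beta p_\beta\leq1/s$. The numbers $s$ and $d$ may depend on $n$. We assume that $d\geq4s$, which is only used for the lower bounds. The minimax risk of a class $\mathcal F$ is
\[
\mathfrak M_n(\mathcal F)=\inf_{\check\bp}\sup_{\mathcal F}\E\|\check\bp-\bp\|^2\,,
\]
where the infimum runs over all estimators based on $n$ observations.

\subsection{The two terms of the oracle inequality}

The lower bounds already hold under asymptotic independence. Let $\bbf(u)$, $u\in(0,1]$, be a measurable family of probability vectors on $\{1,\ldots,d\}$ with a limit $\bbf(0+)$. Let $U$ be uniform on $(0,1)$ and consider
\begin{equation}\label{eq:axes}
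\bX=U^{-1/\alpha}\be_I\,,\qquad\P(I=i\mid U=u)=f_i(u)\,,
\end{equation}
for a fixed $\alpha>0$. This vector is regularly varying. If we identify $i$ with the direction $\{i\}$, then $\bp=\bbf(0+)$ and $\bp(t)$ is the average of $\bbf$ over $(0,\bar F(t))$.

We call \emph{bias curve} a bounded measurable map $\bg:(0,1]\to\R^K$ with $\bg(0+)=\mathbf 0$. Let $\mathcal Q(\bg,s)$ be the set of distributions \eqref{eq:axes} in $\mathcal R(s)$ such that $\bbf(u)=\bp+A\bg(u)$ for a matrix $A$ of operator norm at most $1$. In this class the statistician knows exactly how the bias depends on the threshold, and only ignores how it is distributed among the directions. We set
\begin{equation}\label{eq:Rn}
R_n(\bg)=\inf\Big\{\Big\|\int\kappa\,\bg\Big\|^2+\frac1n\int\kappa^2\ :\ \kappa\in L^2(0,1),\ \int\kappa=1\Big\}\,.
\end{equation}

\begin{theo}[Linear extrapolation is optimal for every bias curve]\label{theo:linear}
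Fix $K$. Let $\bg_n$ be any bias curves, and assume that $s/\ell\to\infty$ and $s(\sup_u\|\bg_n(u)\|^2+1/n)\to0$. Then
\[
\mathfrak M_n\big(\mathcal Q(\bg_n,s)\big)\sim R_n(\bg_n)\,,\quad n\to\infty\,,
\]
and this risk is asymptotically attained by linear combinations of the count vectors $\bN(t)$.
\end{theo}

The last assumption says that the bias and the noise are small compared with $s^{-1/2}$, the norm of a uniform vector on $s$ directions. No regularity of $\bg_n$ is required. The optimal weight $\kappa$ is an affine function of $\bg_n$, so that the optimal estimator depends on the whole second-order structure. This is the information which Algorithm \ref{algo} learns from the data.

The remainder is needed as well, even when a space which contains $\bp$ is known in advance.

\begin{prop}\label{prop:remainder}
Let $1\leq D\leq s$ be an integer. There is a subspace $V$ of dimension $D+1$ such that for every nondecreasing function $B\geq0$, the class $\mathcal F$ of distributions in $\mathcal R(s)$ with $\bp\in V$ and $b(t)\leq B(\bar F(t))$ for all $t$ satisfies
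\[
\mathfrak M_n(\mathcal F)\geq c\sup_{0<h\leq1}\min\Big\{B(h)^2,\frac D{snh},\frac1s\Big\}\,,
\]
where $c$ is an absolute constant.
\end{prop}

Up to logarithmic factors, this is the balance between the first two terms of \eqref{eq:Delta}. The third term of \eqref{eq:Delta} only matters when $k_j<sx$.

\subsection{Exact minimax risk}

We now only assume an upper bound on the bias. Let $g:(0,1]\to(0,\infty)$ be nondecreasing and such that
\begin{equation}\label{eq:increase}
g(\lambda u)\leq C_0\lambda^\rho g(u)\,,\quad\lambda,u\in(0,1]\,,
\end{equation}
for some $C_0,\rho>0$. We set $G(q)=q^{-1}\int_0^qg$, and we denote by $\mathcal E(g,s)$ the set of distributions in $\mathcal R(s)$ such that $\|\bp(t)-\bp\|\leq G(\bar F(t))$ for all $t>0$. Let $\omega_n$ be the unique solution of $n\int g\,(\omega_n-g)_+=1$.

\begin{theo}[Exact minimax risk]\label{theo:exact}
If $s/\ell^4\to\infty$ and $s\omega_n^2\to0$, then
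\[
\sup_{\mathcal E(g,s)}\E\|\hat\bp-\bp\|^2\ \sim\ \mathfrak M_n\big(\mathcal E(g,s)\big)\ \sim\ R_n^*:=\frac{\omega_n}{n\int(\omega_n-g)_+}\,,\quad n\to\infty\,.
\]
\end{theo}

The estimator $\hat\bp$ does not use $g$, $s$ or $\alpha$.

\begin{ex}
For $G(q)=Lq^\rho$ we obtain the analogue of the classes of \cite{hall}. Then $g(u)=(1+\rho)Lu^\rho$, the conditions read $\ell^4\ll s\ll n^{2\rho/(2\rho+1)}$, and for large $n$
\[
R_n^*=\Big(\frac{(1+\rho)^2L^2}{1+2\rho}\Big)^{\frac1{2\rho+1}}\Big(\frac{1+\rho}{\rho n}\Big)^{\frac{2\rho}{2\rho+1}}\,.
\]
\end{ex}

\subsection{Removing the dimension from the bias}

Higher-order regular variation expresses the bias as a sum of a few fixed vectors, each multiplied by a rate function. We keep this structure but assume no regularity of the rate functions. Fix $L\geq2$ and $0<\rho=\rho_1<\ldots<\rho_K<\rho'\leq\infty$. Let $\mathcal H(s)$ be the set of distributions in $\mathcal R(s)$ for which there are vectors $\bv_i$ and functions $A_i$ such that, for all $t>0$,
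\begin{equation}\label{eq:expansion}
\Big\|\bp(t)-\bp-\sum_{i=1}^KA_i(t)\bv_i\Big\|\leq\frac{L\bar F(t)^{\rho'}}{\sqrt s}\,,\qquad\|\bv_i\|\leq\frac L{\sqrt s}\,,\qquad\frac1L\leq\frac{A_i(t)}{\bar F(t)^{\rho_i}}\leq L\,.
\end{equation}
Here $q^\infty=\indic\{q=1\}$. Since $\|\bp\|^2\leq1/s$, we measure the bias in units of $s^{-1/2}$ and consider the relative risk $s\,\E\|\hat\bp-\bp\|^2$. We write $a=2\rho/(2\rho+1)$ and $a'=2\rho'/(2\rho'+1)$, with $a'=1$ if $\rho'=\infty$. A single threshold balances $\bar F(t)^{2\rho}$ against $s/(n\bar F(t))$, which gives the relative risk $(s/n)^a$.

\begin{theo}[Dimension-free bias correction]\label{theo:rate}
For $n$ large enough and all $1\leq s\leq n$,
\begin{align}
\sup_{\mathcal H(s)}s\,\E\|\hat\bp-\bp\|^2&\leq C\Big\{\Big(\frac sn\Big)^{a'}+\ell^6n^{-a}+\ell^6\Big(\frac s{n^2}\Big)^{\frac\rho{\rho+1}}\Big\}\,,\label{eq:rate_up}\\
s\,\mathfrak M_n\big(\mathcal H(s)\big)&\geq c\Big\{\Big(\frac sn\Big)^{a'}+n^{-a}\Big\}\,,\label{eq:rate_low}
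\end{align}
where $c$ and $C$ only depend on $L$ and on the exponents. The two bounds match up to a factor of order $\ell^6$ if $\rho\geq1/2$ or if $s\leq n^a$.
\end{theo}

The last two terms of \eqref{eq:rate_up} are at most $\ell^6n^{-\rho/(\rho+1)}$ whatever the value of $s$. The dimension is thus paid only through the remainder of the expansion \eqref{eq:expansion}. For bounded $s$, on the contrary, \eqref{eq:rate_low} shows that the expansion is of no help: no estimator improves on the rate of a single threshold.

\begin{ex}
Let $\bX=R\sum_{j\in\beta}\be_j/|\beta|$ be drawn from one of two populations with equal probability. In each of them $R\geq1$ and $\beta$ are independent. In the first one $R$ is Pareto($\alpha$) and $\beta$ has distribution $\bp$. In the second one $R$ has any continuous tail of exact order $t^{-2\alpha}$ and $\beta$ has distribution $\bp'$. Assume that all entries of $\bp$ and $\bp'$ are at most $1/s$ and that $\|\bp'-\bp\|$ is of order $s^{-1/2}$. Then $\bp(t)=\bp+A_1(t)(\bp'-\bp)$, where $A_1(t)$ is the share of the second population above $t$, so that \eqref{eq:expansion} holds with $\rho=1$ and $\rho'=\infty$. For $s=\sqrt n$ the best threshold has a relative risk of order $n^{-1/3}$. The relative risk of $\hat\bp$ is $O(s/n)=O(n^{-1/2})$, as if $n$ copies of $\bZ$ had been observed.
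\end{ex}

\section{Conclusion}

Sparsity is usually invoked to reduce the number of parameters of the tail. It also spreads the extremes over many directions, and this allows the data to reveal how they should be extrapolated. The error then splits into the error of an oracle and the cost of extrapolating a few coefficients.

Some questions remain. The logarithmic factors and the numerical constants have not been optimized, and we have not studied the estimator by simulation. The bounds of Theorem \ref{theo:rate} may differ when $\rho<1/2$ and $n^a<s<n^{1-\rho}$. Our results concern independent observations and the Euclidean loss, and they do not cover a preliminary rank transformation of the marginals.

\appendix
\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:sparse}}

The ratio $\P(X_j>t)/\bar F(t)$ converges to $\E[\Theta_j^\alpha]$, which therefore does not depend on $j$. Since $\sum_j\Theta_j^\alpha\leq m^{(1-\alpha)_+}$, it is at most $m^{(1-\alpha)_+}/d$. As $|Y\bTheta|\geq1$, we have $\bZ=(Y\bTheta-\lambda)_+$ with $\lambda\geq0$, so that $\bZ\leq Y\bTheta$. Hence $p_\beta=0$ if $|\beta|>m$, and otherwise
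\[
p_\beta\leq\P\Big(Y\sum_{j\in\beta}\Theta_j\geq1\Big)=\E\Big[\Big(\sum_{j\in\beta}\Theta_j\Big)^\alpha\Big]\leq m^{(\alpha-1)_+}\sum_{j\in\beta}\E[\Theta_j^\alpha]\leq\frac{m^{1+|\alpha-1|}}d\,.
\]

\subsection{Proof of Theorem \ref{theo:oracle}}

We use Bernstein's inequality in Hilbert spaces, a consequence of \cite{pinelis}, Theorem 3.4. If $\zeta_1,\ldots,\zeta_k$ are iid and centered, with $\|\zeta_1\|\leq2$ and $\E\|\zeta_1\|^2\leq\sigma^2$, then
\begin{equation}\label{eq:bernstein}
\P\Big(\Big\|\frac1k\sum_{i\leq k}\zeta_i\Big\|>\sigma\sqrt{\frac{2x}k}+\frac{4x}{3k}\Big)\leq2e^{-x}\,.
\end{equation}

\begin{lem}[Accuracy of the pilot]\label{lem:pilot}
Let $\cU$ be a deterministic family of subspaces of dimension at most $D$, with $D\geq1$, and let $\tilde\bp$ be the pilot for $\cU$ on a sample of size $n_0$. Then $\|\tilde\bp-\bp\|_\cU\leq52\Delta(D)$ with probability at least $1-5J|\cU|e^{-x}$.
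\end{lem}

\begin{proof}
We write $\bT_j=\bT(t_j)$, $b_j=b(t_j)$ and $y_j=x/|\bN(t_j)|$. The sequence $(b_j)$ is nondecreasing.

\medskip\noindent STEP 1: We control the noise.

For $U\in\cU$ set $h_\beta=\|P_U\bdelta_\beta\|^2$, $\sigma_{jU}^2=\sum_\beta p_\beta(t_j)h_\beta$ and $\hat\sigma_{jU}^2=\sum_\beta T_\beta(t_j)h_\beta$. The $h_\beta$ lie in $[0,1]$ and add up to $\dim U$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:variance}
\sigma_{jU}^2\leq\sum_\beta p_\beta h_\beta+b_j\Big(\sum_\beta h_\beta^2\Big)^{1/2}\leq\frac Ds+\sqrt D\,b_j\,.
\end{equation}
Given the value of $|\bN(t_j)|\geq1$, the directions of the exceedances are iid with distribution $\bp(t_j)$. We apply \eqref{eq:bernstein} to the vectors $P_U(\bdelta_\beta-\bp(t_j))$, and the Chernoff and Bernstein bounds to the variables $h_\beta$. Outside an event of probability at most $4e^{-x}$ this gives
\[
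\|P_U(\bT_j-\bp(t_j))\|\leq\sigma_{jU}\sqrt{2y_j}+\tfrac43y_j\,,\qquad
-\sigma_{jU}\sqrt{2y_j}\leq\hat\sigma_{jU}^2-\sigma_{jU}^2\leq\sigma_{jU}\sqrt{2y_j}+\tfrac23y_j\,.
\]
The last two inequalities imply $\sigma_{jU}\leq\hat\sigma_{jU}+\sqrt{2y_j}$ and $\hat\sigma_{jU}\leq\sigma_{jU}+\sqrt{y_j}$. Moreover, if $k_j\geq8x$, then $|\bN(t_j)|\geq k_j/2$ outside an event of probability at most $e^{-x}$. We work on the event where all this holds for all $j$ and $U$. Its probability is at least $1-5J|\cU|e^{-x}$. On this event every index which is not discarded satisfies
\begin{equation}\label{eq:radius}
\|\bT_j-\bp\|_\cU\leq b_j+r_j\,.
\end{equation}
If $k_j\geq8x$, then $j$ is not discarded and \eqref{eq:variance} yields
\begin{equation}\label{eq:radius_up}
r_j\leq2\max_U\sigma_{jU}\sqrt{\frac x{k_j}}+\frac{12x}{k_j}\leq2\sqrt{\frac{Dx}{sk_j}}+b_j+\frac{13\sqrt D\,x}{k_j}\,.
\end{equation}

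\noindent STEP 2: We compare $\hat\jmath$ with an index $j$ which attains the minimum in \eqref{eq:Delta}.

If $k_j<8x$, then $52\Delta(D)>2$ and there is nothing to prove. Otherwise \eqref{eq:radius} gives $\crit(\hat\jmath)\leq\crit(j)\leq2b_j+2r_j$. If $\hat\jmath\geq j$, then $\|\bT_{\hat\jmath}-\bT_j\|_\cU\leq\crit(\hat\jmath)+r_j$, hence $\|\tilde\bp-\bp\|_\cU\leq3b_j+4r_j$. If $\hat\jmath<j$, then $\|\tilde\bp-\bp\|_\cU\leq b_j+r_{\hat\jmath}\leq b_j+\crit(\hat\jmath)/2\leq2b_j+r_j$. In both cases we conclude with \eqref{eq:radius_up}.
\end{proof}

We now prove the theorem. Conditionally on the main sample, we apply Lemma \ref{lem:pilot} to each family $\{V\}$. With probability at least $1-5JMe^{-x}$, all $V\in\cV$ satisfy
\begin{equation}\label{eq:stage1}
\|\hat\bp_V-\bp\|\leq\|P_V\bp-\bp\|+\|\hat\bp_V-P_V\bp\|\leq\dist(\bp,V)+52\Delta(1\vee\dim V)\,.
\end{equation}
Next we also condition on the first validation sample. The family $\cU$ used in the third line of Algorithm \ref{algo} has at most $M^2$ elements, of dimension at most one. Hence $\|\tilde\bp-\bp\|_\cU\leq52\Delta(1)$ with probability at least $1-5JM^2e^{-x}$. For $V\in\cV$, the inequality $\|\hat\bp-\tilde\bp\|\leq\|\hat\bp_V-\tilde\bp\|$ gives
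\[
\|\hat\bp-\bp\|^2-\|\hat\bp_V-\bp\|^2\leq2\langle\tilde\bp-\bp,\hat\bp-\hat\bp_V\rangle\leq2\|\tilde\bp-\bp\|_\cU\big(\|\hat\bp-\bp\|+\|\hat\bp_V-\bp\|\big)\,.
\]
Thus $\|\hat\bp-\bp\|\leq\|\hat\bp_V-\bp\|+104\Delta(1)$. Since $\Delta$ is nondecreasing, \eqref{eq:oracle} follows from \eqref{eq:stage1}.

\subsection{Some tools for the minimax results}

We first derive a risk bound for the standard version. We write $q_j=\bar F(t_j)$, and $\E_0$ for the expectation given the thresholds.

\begin{lem}[Risk of the standard version]\label{lem:risk}
Let $n$ be larger than an absolute constant, and let the distribution of $\bX$ belong to $\mathcal R(s)$ and satisfy $\|\bp(t)-\bp\|\leq B(\bar F(t))$ for a nondecreasing function $B$. With probability at least $1-n^{-2}$ the thresholds have the following properties.
\begin{enumerate}
\item We have $q_1\leq2\ell^6/n$, and for all $q\in[q_1,1]$ there is an index $j(q)$ such that $q/(1+5/\ell)\leq q_{j(q)}\leq q$.
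\item For all $\mathbf w\in\R^J$ and $q\in[2\ell^6/n,1]$,
\begin{equation}\label{eq:risk}
\big(\E_0\|\hat\bp-\bp\|^2\big)^{1/2}\leq\bigg(\Big\|\sum_jw_j\bp(t_j)-\bp\Big\|^2+\sum_{i,j}\frac{|w_iw_j|}{n_1(q_i\vee q_j)}\bigg)^{1/2}+C\Big(B(q)+\frac{\ell^2}{\sqrt{snq}}+\frac{\ell^3}{nq}\Big)\,.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The variable $q_j$ is the $i_j$-th smallest of $n_0$ uniform variables. The Chernoff bounds give $\P(|n_0q_j/i_j-1|>1/\ell)\leq2e^{-i_j/(4\ell^2)}\leq2e^{-\ell^3/4}$. The first point follows from a union bound and the definition of the $i_j$.

On the main sample, the vector $\sum_jw_j\bN(t_j)/(n_1q_j)$ belongs to $V_0$. Given the thresholds it is a sum of $n_1$ iid terms, and its mean is $\sum_jw_j\bp(t_j)$. The scalar product of the contributions of one observation to $\bN(t_i)$ and $\bN(t_j)$ lies between $0$ and $\indic\{|\bX|>t_i\vee t_j\}$, whether or not its direction is the same at both thresholds. The expectation of this product is therefore at most $q_i\wedge q_j$. Hence the first term on the right-hand side of \eqref{eq:risk} bounds $(\E_0\dist(\bp,V_0)^2)^{1/2}$.

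We apply Theorem \ref{theo:oracle} with $V=V_0$ and evaluate \eqref{eq:Delta} at $j(q)$. Since $\dim V_0\leq2\ell^2$, $x=5\ell$ and $k_{j(q)}\geq nq/(2\ell)$, we obtain the second term. Finally $M\leq Jn$, so that the exceptional event has probability at most $n^{-2}$. As $\|\hat\bp-\bp\|\leq2$, this event contributes at most $2/n$, which is absorbed in the last term.
\end{proof}

The thresholds excluded by Lemma \ref{lem:risk} add at most $4n^{-2}$ to the risk. This is negligible in all the bounds below and we do not mention it again.

For the lower bounds we use the van Trees inequality (\cite{gill}) in the following form. Consider the model \eqref{eq:axes} with $\bbf=\bbf_\vartheta$ affine in a vector parameter $\vartheta$. Let $\mu$ be a compactly supported prior density of class $C^1$. Assume that on its support the first $r$ coordinates of $\bbf_\vartheta$ are bounded away from $0$ and the other ones vanish. Then for every statistic $S$, every coordinate $\vartheta_1$ of $\vartheta$ and every vector $\xi$, the Bayes risk satisfies
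\begin{equation}\label{eq:vantrees}
\E(S-\vartheta_1)^2\geq\xi_1^2\bigg(n\,\E\int\sum_{i\leq r}\frac{(\partial_\xi f_{\vartheta,i}(u))^2}{f_{\vartheta,i}(u)}\dd u+\int\frac{(\partial_\xi\mu)^2}\mu\dd\vartheta\bigg)^{-1}\,.
\end{equation}
For a product prior the last integral is $\sum_l\xi_l^2\mathcal I_l$, where $\mathcal I_l$ is the Fisher information of the $l$-th factor. The \emph{cosine prior} on $[-\epsilon,\epsilon]$ has density $\epsilon^{-1}\cos^2(\pi y/(2\epsilon))$ and Fisher information at most $10/\epsilon^2$. We denote by $\bp^0$ the uniform distribution on $\{1,\ldots,r\}$.

\subsection{Proof of Theorem \ref{theo:linear}}

We write $\bg=\bg_n$ and $R_n=R_n(\bg)$. Note that $1/n\leq R_n\leq\sup\|\bg\|^2+1/n$, so that $sR_n\to0$.

\paragraph{Upper bound}
If $\int\kappa=1$, then the estimator $n^{-1}\sum_i\kappa(U_i)\bdelta_{\{I_i\}}$ has bias $A\int\kappa\bg$ and total variance at most $n^{-1}\int\kappa^2$. When $\kappa$ is a step function this estimator is a linear combination of count vectors. Step functions are dense in $L^2$, so these combinations approach the value $R_n$.

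\paragraph{Lower bound}
Let $\bz\in\R^K$ minimize $n\int(1-\langle\bz,\bg\rangle)^2+\|\bz\|^2$, and let $Q>0$ be the minimum. The first-order condition reads $\bz=n\int(1-\langle\bz,\bg\rangle)\bg$, and it implies $Q=n\int(1-\langle\bz,\bg\rangle)$. Taking $\kappa=n(1-\langle\bz,\bg\rangle)/Q$ in \eqref{eq:Rn} gives $R_n\leq1/Q$.

Fix $\eta\in(0,1/4)$, and set $m=\lceil1/\eta\rceil$ and $r=m\lceil2s/m\rceil$, so that $2s\leq r\leq4s$ for large $n$. We cut $\{1,\ldots,r\}$ into blocks of size $m$. In each block we take an orthonormal basis of the vectors with zero sum. We obtain orthonormal vectors $\bu_1,\ldots,\bu_D$ with $(1-\eta)r\leq D\leq r$, and at most $m$ of them are non-zero at any given coordinate. We consider
\[
\bbf(u)=\bp+A\bg(u)\,,\qquad\bp=\bp^0+\sum_{i\leq D}\theta_i\bu_i\,,\qquad A=\sum_{i\leq D}\bu_i\ba_i^\top\,,
\]
where all parameters are independent. The $\theta_i$ have the cosine prior with $\epsilon=\eta/(2mr)$. The entries of $\ba_i\in\R^K$ are distributed as $((1-\eta)/D)^{1/2}\zeta$, where $\zeta$ is centered with unit variance and has a compactly supported $C^1$ density with Fisher information at most $1+\eta$. Such a density is obtained by a smooth truncation of the Gaussian one.

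The entries of $A\bg(u)$ are $O(\sup\|\bg\|/\sqrt r)=o(1/r)$ uniformly. For large $n$ the first $r$ entries of $\bp$ and of $\bbf(u)$ thus lie in $[(1-\eta)/r,(1+\eta)/r]$, and the distribution belongs to $\mathcal R(s)$. The matrix $A^\top A=\sum_i\ba_i\ba_i^\top$ has mean $(1-\eta)$ times the identity. By Hoeffding's inequality, the operator norm of $A$ exceeds $1$ with prior probability at most $2K^2e^{-cD}=o(1/n)$. We may restrict ourselves to estimators with values in the probability simplex, whose loss is at most $2$. Hence the minimax risk is at least the Bayes risk minus $o(R_n)$.

For any estimator we have $\|\check\bp-\bp\|^2\geq\sum_i(\langle\check\bp,\bu_i\rangle-\theta_i)^2$. We apply \eqref{eq:vantrees} to $\theta_i$, with the vector $\xi$ which equals $(1,-\bz)$ on the coordinates $(\theta_i,\ba_i)$ and vanishes elsewhere. Then $\partial_\xi\bbf(u)=(1-\langle\bz,\bg(u)\rangle)\bu_i$, and the sum of the two integrals in \eqref{eq:vantrees} is at most
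\[
\frac{nr}{1-\eta}\int(1-\langle\bz,\bg\rangle)^2+\frac{(1+\eta)D}{1-\eta}\|\bz\|^2+\frac{40m^2r^2}{\eta^2}
\leq\frac r{R_n}\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)\,,
\]
where we used $Q\leq1/R_n$ and $rR_n\to0$. After summing over $i$, the Bayes risk is at least $R_n((1-\eta)^2/(1+\eta)-o(1))$. We conclude by letting $\eta\to0$.

\subsection{Proof of Proposition \ref{prop:remainder}}

Set $r=2D\lceil s/D\rceil\in[2s,4s]$ and cut $\{1,\ldots,r\}$ into $D$ blocks of the same even size. Let $\bu_i$ equal $\sqrt{D/r}$ on one half of the $i$-th block, $-\sqrt{D/r}$ on the other half, and $0$ elsewhere. We take $V=\Vect(\bp^0,\bu_1,\ldots,\bu_D)$. Fix $h$ such that $B(h)>0$, set $\omega=B(h)\wedge(16s)^{-1/2}$, and consider
\[
\bbf(u)=\bp^0+\indic\{u\leq h\}\sum_{i\leq D}\theta_i\bu_i\,,
\]
where the $\theta_i$ are independent and have the cosine prior with $\epsilon=\omega/\sqrt D$. The first $r$ entries of $\bbf$ lie in $[1/(2r),3/(2r)]$. Moreover $\bp\in V$ and $\|\bp(t)-\bp\|\leq\omega\indic\{\bar F(t)>h\}\leq B(\bar F(t))$. All these distributions thus belong to $\mathcal F$. We apply \eqref{eq:vantrees} to each $\theta_i$, with $\xi$ the corresponding basis vector, and obtain
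\[
\mathfrak M_n(\mathcal F)\geq\frac D{2nhr+10D/\omega^2}\geq c\min\Big\{\omega^2,\frac D{snh}\Big\}\,.
\]

\subsection{Proof of Theorem \ref{theo:exact}}

We write $\omega=\omega_n$ and $m_k=\int(\omega-g)_+^k$ for $k=1,2$. The definition of $\omega$ reads $n(\omega m_1-m_2)=1$, so that $R_n^*=\omega^2/(1+nm_2)$.

\paragraph{Lower bound}
The function $g\wedge\omega$ is a bias curve with $K=1$, and $\mathcal Q(g\wedge\omega,s)\subset\mathcal E(g,s)$. Since $g(\omega-g)\leq\omega^2/4$ we have $\omega^2\geq4/n$, and Theorem \ref{theo:linear} applies. If $\int\kappa=1$, then the Cauchy--Schwarz inequality gives
\[
\omega^2=\Big(\int\kappa\,(g\wedge\omega)+\int\kappa\,(\omega-g)_+\Big)^2\leq\Big[\Big(\int\kappa\,(g\wedge\omega)\Big)^2+\frac1n\int\kappa^2\Big](1+nm_2)\,.
\]
Hence $R_n(g\wedge\omega)\geq R_n^*$, which proves the lower bound. With $\kappa$ the uniform density on $(0,n^{-1/(2\rho+1)})$, the same inequality and \eqref{eq:increase} show that $R_n^*\leq Cn^{-2\rho/(2\rho+1)}$.

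\paragraph{Upper bound}
The function $\kappa=(\omega-g)_+/m_1$ is a nonincreasing probability density. It is thus a mixture of uniform densities: $\kappa(u)=\int q^{-1}\indic\{u\leq q\}\,w(\mathrm dq)$ almost everywhere, for a probability measure $w$ on $(0,1]$. By Fubini's theorem,
\[
\int G\dd w=\int\kappa g=\frac1{nm_1}\,,\qquad\iint\frac{w(\mathrm dq)\,w(\mathrm dq')}{q\vee q'}=\int\kappa^2=\frac{m_2}{m_1^2}\,,
\]
and therefore
\begin{equation}\label{eq:pinsker}
\Big(\int G\dd w\Big)^2+\frac1n\iint\frac{w(\mathrm dq)\,w(\mathrm dq')}{q\vee q'}=\frac{1+nm_2}{(nm_1)^2}=R_n^*\,.
\end{equation}
Let $q^*$ be a median of $w$. As $G$ is nondecreasing, \eqref{eq:pinsker} implies $G(q^*)^2\leq4R_n^*$ and $1/(nq^*)\leq4R_n^*$. Choose $\lambda=\lambda_n\to0$ such that $\lambda\geq1/\ell$ and $\lambda s/\ell^4\to\infty$, and set $\bar q=\lambda q^*$. Then $n\bar q\geq1/(4\ell R_n^*)\geq2\ell^6$ for large $n$. Since $G$ also satisfies \eqref{eq:increase},
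\begin{equation}\label{eq:negligible}
G(\bar q)+\frac{\ell^2}{\sqrt{sn\bar q}}+\frac{\ell^3}{n\bar q}\leq C\sqrt{R_n^*}\Big(\lambda^\rho+\frac{\ell^2}{\sqrt{\lambda s}}+\ell^4\sqrt{R_n^*}\Big)=o\big(\sqrt{R_n^*}\big)\,.
\end{equation}
We define weights $w_j$ by moving the mass of $w$ from $q$ to $q_{j(q)}$ if $q\geq q_1$, and to $q_1$ otherwise. As $q_1\leq\bar q$, they satisfy
\[
\Big\|\sum_jw_j\bp(t_j)-\bp\Big\|\leq\int G\dd w+G(\bar q)\,,\qquad
\sum_{i,j}\frac{w_iw_j}{q_i\vee q_j}\leq\Big(1+\frac5\ell\Big)\iint\frac{w(\mathrm dq)\,w(\mathrm dq')}{q\vee q'}\,.
\]
We insert these bounds in \eqref{eq:risk} with $B=G$ and $q=\bar q$. Since $n_1\sim n$, Equations \eqref{eq:pinsker} and \eqref{eq:negligible} give $\E\|\hat\bp-\bp\|^2\leq(1+o(1))R_n^*$, uniformly over $\mathcal E(g,s)$.

\subsection{Proof of Theorem \ref{theo:rate}}

\paragraph{Upper bound}
We look for bounded weights which cancel the $K$ terms of \eqref{eq:expansion}. Set $h=\frac12(s/n)^{1/(2\rho'+1)}$ and fix $\lambda\in(0,1/4)$. For large $n$, Lemma \ref{lem:risk} provides thresholds $t^{(0)},\ldots,t^{(K)}$ of the grid such that $\lambda^lh/2\leq\bar F(t^{(l)})\leq\lambda^lh$. With $A_0=1$ and $\rho_0=0$, consider the matrix
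\[
\Lambda_{il}=A_i(t^{(l)})/h^{\rho_i}\,,\quad0\leq i,l\leq K\,.
\]
Its entries satisfy $c\lambda^{l\rho_i}\leq\Lambda_{il}\leq C\lambda^{l\rho_i}$ with constants which do not depend on $\lambda$. In the expansion of $\det\Lambda$, the term of a permutation $\tau$ is thus of exact order $\lambda^{\sum_i\rho_i\tau(i)}$. The $\rho_i$ are distinct, so by the rearrangement inequality this exponent is minimal for exactly one permutation. We can therefore fix $\lambda$, depending only on $L$ and the $\rho_i$, such that $|\det\Lambda|\geq c$. By Cramer's rule the solution of $\Lambda\mathbf w=(1,0,\ldots,0)^\top$ is bounded by a constant. It satisfies $\sum_lw_l=1$ and $\sum_lw_lA_i(t^{(l)})=0$ for $i=1,\ldots,K$. For these weights the square of the first term in \eqref{eq:risk} is at most
\[
C\Big(\frac{h^{2\rho'}}s+\frac1{nh}\Big)\leq\frac Cs\Big(\frac sn\Big)^{a'}\,.
\]
In the second term we may take $B(q)=Cs^{-1/2}q^\rho$. Its square is then at most
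\[
\frac Cs\Big(q^{2\rho}+\frac{\ell^4}{nq}+\frac{\ell^6s}{(nq)^2}\Big)\,,
\]
and the choice $q=n^{-1/(2\rho+1)}\vee(s/n^2)^{1/(2\rho+2)}$ gives \eqref{eq:rate_up}.

\paragraph{Lower bound}
With all $\bv_i=\mathbf 0$, the class $\mathcal H(s)$ contains the class of Proposition \ref{prop:remainder} for $B(q)=s^{-1/2}q^{\rho'}$. Taking $D=\lfloor s\rfloor$ and $h=(s/n)^{1/(2\rho'+1)}$ there gives the first term of \eqref{eq:rate_low}.

For the second term set $r=2\lceil s\rceil$ and $h=n^{-1/(2\rho+1)}$. Let $\bv$ equal $1/((4+2\rho)r)$ on one half of $\{1,\ldots,r\}$ and the opposite value on the other half. We consider
\[
\bbf(u)=\bp^0+\big((1+\rho)u^\rho+\theta\indic\{u\leq h\}\big)\bv\,,
\]
where $\theta$ has the cosine prior with $\epsilon=h^\rho/2$. The first $r$ entries of $\bbf$ lie in $[1/(2r),3/(2r)]$. We have $\bp=\bp^0+\theta\bv$ and, with $q=\bar F(t)$,
\[
\bp(t)-\bp=A_1(t)\bv\,,\qquad A_1(t)=q^\rho-\theta(1-h/q)_+\in[q^\rho/2,3q^\rho/2]\,.
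\]
These distributions thus belong to $\mathcal H(s)$. Since $r\|\bv\|^2=(4+2\rho)^{-2}\leq1$, Inequality \eqref{eq:vantrees} gives
\[
\mathfrak M_n\big(\mathcal H(s)\big)\geq\frac{\|\bv\|^2}{2nh+40h^{-2\rho}}\geq\frac cs\,n^{-a}\,.
\]

Finally, $(s/n^2)^{\rho/(\rho+1)}$ is at most $n^{-a}$ if $s\leq n^a$, and at most $s/n\leq(s/n)^{a'}$ if $s\geq n^{1-\rho}$. For $\rho\geq1/2$ we have $1-\rho\leq a$, so that one of these two cases always occurs. This proves the last assertion of the theorem.

{\small
\begin{thebibliography}{99}

\bibitem[Belzile and Davison(2026)]{belzile}
Belzile, L.~R. and Davison, A.~C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

\bibitem[Bladt(2026)]{bladt}
Bladt, M. (2026). Statistics of multivariate extremes under random censoring. arXiv:2609.37904.

\bibitem[Blanchard et~al.(2024)]{blanchard}
Blanchard, G., Fermanian, J.-B., and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension. arXiv preprint.

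\bibitem[Boucheron and Thomas(2015)]{bt}
Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. \emph{Electronic Journal of Statistics}, 9:2751--2792.

\bibitem[Butsch and Fasen-Hartmann(2025)]{bf25}
Butsch, L. and Fasen-Hartmann, V. (2025). Information criteria for the number of directions of extremes in high-dimensional data. arXiv:2409.10174.

\bibitem[Butsch and Fasen-Hartmann(2026)]{bf26}
Butsch, L. and Fasen-Hartmann, V. (2026). Statistical inference for extremal directions in high-dimensional spaces. arXiv:2603.26618.

\bibitem[Carpentier and Kim(2015)]{ck}
Carpentier, A. and Kim, A.~K.~H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statistica Sinica}, 25:1133--1144.

\bibitem[Cooley and Thibaud(2019)]{cooley}
Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. \emph{Biometrika}, 106:587--604.

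\bibitem[Cs\"org\H{o} et~al.(1985)]{cdm}
Cs\"org\H{o}, S., Deheuvels, P., and Mason, D. (1985). Kernel estimates of the tail index of a distribution. \emph{The Annals of Statistics}, 13:1050--1077.

\bibitem[Drees(2001)]{drees}
Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{The Annals of Statistics}, 29:266--294.

\bibitem[Drees and Kaufmann(1998)]{dk}
Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. \emph{Stochastic Processes and their Applications}, 75:149--172.

\bibitem[Foug\`eres et~al.(2015)]{fougeres}
Foug\`eres, A.-L., de~Haan, L., and Mercadier, C. (2015). Bias correction in multivariate extremes. \emph{The Annals of Statistics}, 43:903--934.

\bibitem[Gill and Levit(1995)]{gill}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

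\bibitem[Goix et~al.(2017)]{goix}
Goix, N., Sabourin, A., and Cl\'emen\c{c}on, S. (2017). Sparse representation of multivariate extremes with applications to anomaly detection. \emph{Journal of Multivariate Analysis}, 161:12--31.

\bibitem[Goldenshluger(2009)]{goldenshluger}
Goldenshluger, A. (2009). A universal procedure for aggregating estimators. \emph{The Annals of Statistics}, 37:542--568.

\bibitem[Goldenshluger and Lepski(2011)]{gl}
Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{The Annals of Statistics}, 39:1608--1632.

\bibitem[Hall and Welsh(1984)]{hall}
Hall, P. and Welsh, A.~H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{The Annals of Statistics}, 12:1079--1084.

\bibitem[Lederer et~al.(2025)]{lederer}
Lederer, J., Sabourin, A., and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

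\bibitem[Lepski(1990)]{lepski}
Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35:454--466.

\bibitem[Meyer and Wintenberger(2021)]{mw21}
Meyer, N. and Wintenberger, O. (2021). Sparse regular variation. \emph{Advances in Applied Probability}, 53:1115--1148. arXiv:1907.00686.

\bibitem[Meyer and Wintenberger(2024)]{mw24}
Meyer, N. and Wintenberger, O. (2024). Multivariate sparse clustering for extremes. \emph{Journal of the American Statistical Association}, 119:1911--1922.

\bibitem[Orlitsky and Suresh(2015)]{os}
Orlitsky, A. and Suresh, A.~T. (2015). Competitive distribution estimation: why is Good--Turing good. \emph{Advances in Neural Information Processing Systems}, 28.

\bibitem[Pinelis(1994)]{pinelis}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{The Annals of Probability}, 22:1679--1706.

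\bibitem[Pinsker(1980)]{pinsker}
Pinsker, M.~S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16:120--133.

\bibitem[Rigollet and Tsybakov(2007)]{rt}
Rigollet, P. and Tsybakov, A.~B. (2007). Linear and convex aggregation of density estimators. \emph{Mathematical Methods of Statistics}, 16:260--280.

\bibitem[Simpson et~al.(2020)]{simpson}
Simpson, E.~S., Wadsworth, J.~L., and Tawn, J.~A. (2020). Determining the dependence structure of multivariate extremes. \emph{Biometrika}, 107:513--532.

\bibitem[Zhang et~al.(2023)]{zhang}
Zhang, X., Blanchet, J., Marzouk, Y., Nguyen, V.~A., and Wang, S. (2023). Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.

\end{thebibliography}
}

\end{document}
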